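# The Worst-Case Robustness Exponent of Minimum-Volume NMF beyond the Expanded Sufficiently Scattered Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbarino, Gillis and Saha proved that minimum-volume nonnegative matrix factorization (min-vol NMF) of rank $r$ has error $O(\sqrt\varepsilon)$ at noise level $\varepsilon$, under the expanded sufficiently scattered condition with parameter $p<\sqrt{r-1}$. We determine what remains of this guarantee for larger $p$, assuming that the noiseless factorization is still identifiable. The error is always $O(\varepsilon^\alpha)$ for some $\alpha>0$, but the worst-case exponent drops from $1$ at $p=\sqrt{r-1}$ to $\exp(-r^{3/2+o(1)})$ at every larger $p$. The bad instances can be arbitrarily close to separable, and they give a lower bound for every estimator.

## 1 Introduction

Suppose the columns of $X\in\mathbb R^{m\times n}$ are noisy convex combinations of $r$ unknown basis vectors. Min-vol NMF estimates these vectors by solving

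$$\min_{W\in\mathbb R^{m\times r},\,H\in\mathbb R^{n\times r}}\operatorname{vol}(W):=\det(W^\top W)\quad\text{such that}\quad\|X-WH^\top\|_{1,2}\le\varepsilon,\ \ He=e,\ \ H\ge0.\tag{1}$$

Here $e$ is the all-ones vector and $\|\cdot\|_{1,2}$ is the largest Euclidean norm of a column.

**Expanded SSC.** A nonnegative matrix $H$ is *$p$-SSC* if its rows generate a cone containing $\{x\ge0: e^\top x\ge p\|x\|\}$. The condition weakens as $p$ grows. For $p<\sqrt{r-1}$, it makes the noiseless solution unique [6, 11]. In the same range, Barbarino, Gillis and Saha [1] bounded the error of (1) by $O(\sqrt\varepsilon)$, and by $O(\varepsilon)$ in the separable case $p=1$.

**Open question: robustness from identifiability alone.** The restriction on $p$ plays two roles in [1]: it gives uniqueness, and it gives a rate. Many data sets that are not sufficiently scattered still have a unique min-vol solution. Can the rate be kept for larger $p$, or with no scattering condition, if uniqueness is assumed? If not, what is the best rate?

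**Summary of our main contributions.** We work under the following assumption.

**Assumption 1 (identifiability).** The matrices $W^\#$ and $H^\#$ have rank $r\ge3$, and $H^\#$ is row stochastic. For $X=X^\#:=W^\#(H^\#)^\top$ and $\varepsilon=0$, the optimal solutions of (1) are exactly the pairs $(W^\#\Pi,H^\#\Pi)$ with $\Pi$ a permutation matrix.

Let $d(W,W')=\min_\Pi\|W-W'\Pi\|_{1,2}$. The worst-case error at this ground truth is

$$\omega(\varepsilon)=\sup\{d(W^\#,W^*):\ \|X-X^\#\|_{1,2}\le\varepsilon,\ W^*\text{ optimal in (1)}\}.$$

**Theorem 1.** *Under Assumption 1, $\omega(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$, with $\alpha=(2r)^{-\sqrt2\,r^{3/2}}$. If $H^\#$ is also $\sqrt{r-1}$-SSC, then $\omega(\varepsilon)=\Theta(\varepsilon)$.*

Our main result is that the power $3/2$ is optimal. Let $\Delta^r$ be the unit simplex and $\Delta_\delta=(1-\delta)\Delta^r+\delta e/r$.

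**Theorem 2.** *There is an absolute constant $C_0$ such that, for every $r\ge9$, some integer*

$$K\ \ge\ \max\Big\{2^{\lfloor r/9\rfloor+1},\ \exp\big(r^{3/2}e^{-C_0\sqrt{\log r}}\big)\Big\}$$

*has the following property. For every $\delta\in(0,1)$, there is a row stochastic $H^\#$ with $\Delta_\delta\subseteq\operatorname{conv}((H^\#)^\top)$ such that Assumption 1 holds for every $W^\#$ of rank $r$. For each such $W^\#$, there is $c>0$ such that, for all small $\varepsilon$:*

*(a) $\omega(\varepsilon)\ge c\,\varepsilon^{1/(K-2)}$.*

*(b) There is a second pair $(W',H')$ satisfying Assumption 1, with $\Delta_\delta\subseteq\operatorname{conv}(H'^\top)$, such that*

$$\|W'H'^\top-X^\#\|_{1,2}\le\varepsilon\qquad\text{and}\qquad d(W',W^\#)\ge c\,\varepsilon^{1/(K-1)}.$$

By (b), any estimator given $X^\#$ has error at least $\frac c2\varepsilon^{1/(K-1)}$ for one of two identifiable ground truths consistent with it.

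For $p>\sqrt{r-1}$, the set $\{x\in\Delta^r:\|x\|\le1/p\}$ avoids the boundary of $\Delta^r$, so it lies in $\Delta_\delta$ for small $\delta$. The examples are then $p$-SSC, and we obtain the following.

**Corollary 1.** *Let $\alpha(r,p)$ be the supremum of the $\alpha$ such that $\omega(\varepsilon)=O(\varepsilon^\alpha)$ for every identifiable $p$-SSC ground truth of rank $r$. Then*

$$\alpha(r,p)=\begin{cases}1&\text{if }1\le p\le\sqrt{r-1},\\ \exp(-r^{3/2+o(1)})&\text{if }p>\sqrt{r-1},\end{cases}$$

*where $o(1)\to0$ as $r\to\infty$, uniformly in $p$.*

Already at rank $18$, the error can be of order at least $\varepsilon^{1/6}$. The examples also pass both necessary conditions for scattering given in [1, Section 2.4]. Their hull contains all facet centroids of $\Delta^r$, and for small $\delta$ it contains the columns of the test matrix $H_p$ of [1] for any prescribed $p>1$.

**Outline of the paper.** Section 2 reduces (1) to maximizing a determinant over a polytope. Section 3 proves Theorem 1, and Section 4 constructs the examples of Theorem 2. The longer proofs are in the Appendix.

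**Notation.** We write $[r]=\{1,\dots,r\}$ and $e_i$ for the unit vectors. In estimates near a point or as $\varepsilon\to0$, the positive constants $c,C$ and those in $O(\cdot)$ may depend on the fixed instance and change from line to line. Constants in counts of rows and equations are absolute.

## 2 The polytope of exact factorizations: definition and properties

Let

$$\mathcal R=\{Q\in\mathbb R^{r\times r}:\ e^\top Q=e^\top,\ Q(H^\#)^\top\ge0\}.$$

This polyhedron is bounded, since $Q(H^\#)^\top$ is column stochastic and $H^\#$ has rank $r$. The exact factorizations of $X^\#$ are the pairs $(W^\#Q^{-1},H^\#Q^\top)$ with $Q\in\mathcal R$ invertible. Hence Assumption 1 says that $|\det Q|<1$ for every $Q\in\mathcal R$ that is not a permutation matrix.

The next two lemmas adapt arguments of [1, Sections 3 and 4]. They are proved in Appendix A.

**Lemma 1.** *Under Assumption 1, let $\|X-X^\#\|_{1,2}\le\varepsilon$ with $\varepsilon$ small. Then (1) has an optimal solution. Every optimal $W^*$ equals $W^\#Q^{-1}+O(\varepsilon)$ for some $Q\in\mathcal R$ with $|\det Q|\ge1-C\varepsilon$.*

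**Lemma 2.** *A column stochastic $r\times r$ matrix $S$ with $|\det S|\ge1-\theta$ is within $O(\theta)$ of a permutation matrix.*

The polytope $\mathcal R$ has dimension of order $r^2$, but only its much smaller faces matter.

**Lemma 3.** *Let $Q\in\mathcal R$ be invertible and lie in the relative interior of a face of dimension greater than $\sqrt2\,r^{3/2}$. Then $Q$ is the midpoint of a nontrivial segment of $\mathcal R$ on which the determinant is constant.*

*Proof.* Let $L_i$ be the space of vectors $b$ with $b_i=0$ that are orthogonal to every column of $Q(H^\#)^\top$ whose $i$th entry is zero. Then $(I+tB)Q\in\mathcal R$ for all small $|t|$ if and only if $e^\top B=0$ and row $i$ of $B$ lies in $L_i+\mathbb Re_i$ for all $i$. The equation $e^\top B=0$ determines the diagonal of $B$, so the face has dimension $\sum_i\dim L_i$.

Let $s=\lceil\sqrt{2r}\rceil\le r$, and let $\mathcal I$ index the $s$ largest spaces $L_i$. Then

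$$\sum_{i\in\mathcal I}\dim L_i>s\sqrt{2r}\ge r+\binom s2.$$

Consider the matrices $B$ whose row $i$ lies in $L_i$ for $i\in\mathcal I$ and is zero otherwise. Impose the $r$ equations $e^\top B=0$, and the $\binom s2$ equations making $B(\mathcal I,\mathcal I)$ strictly upper triangular. A nonzero solution exists, and it satisfies $\det(I+tB)=1$ for all $t$. ∎

## 3 General robustness under identifiability

We use a theorem of Gwoździewicz [7]; see also [9, Theorem 2]. *If a real polynomial $f$ of degree at most $D$ in $k$ variables has a strict local minimum $f(0)=0$, then $f(u)\ge c\|u\|^{(D-1)^k+1}$ near $0$.*

### 3.1 Proof of the general bound in Theorem 1

Fix a closed Frobenius ball $\mathcal B$ around $I$ that contains no other permutation matrix and meets only faces of $\mathcal R$ containing $I$. The compact sets

$$\mathcal R_\theta=\{Q\in\mathcal R\cap\mathcal B:\det Q\ge1-\theta\}$$

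shrink to $\{I\}$ as $\theta\to0$. By compactness of $\mathcal R$, the matrix of Lemma 1 lies in $\mathcal R_{C\varepsilon}$ after a row permutation. It therefore suffices to bound $\|Q_\theta-I\|_F$, where $Q_\theta$ is a point of $\mathcal R_\theta$ farthest from $I$. We may assume $Q_\theta\ne I$.

For small $\theta$, the point $Q_\theta$ is interior to $\mathcal B$. It is not the midpoint of a nontrivial segment of $\mathcal R_\theta$, by strict convexity of the squared norm. By Lemma 3, it lies in a face of dimension at most $\sqrt2r^{3/2}$, and this face contains $I$. Carathéodory's theorem for cones gives

$$Q_\theta=I+\sum_{l=1}^ku_l^2B_l,\qquad k\le\sqrt2\,r^{3/2},$$

where the $B_l$ are linearly independent and the $I+B_l$ are vertices of $\mathcal R$.

There are finitely many such families $(B_l)$. For each, $f(u)=1-\det(I+\sum_lu_l^2B_l)$ has degree at most $2r$ and a strict local minimum at $0$. Thus $\theta\ge f(u)\ge c\|u\|^{(2r)^k}$. Since $\|Q_\theta-I\|_F\le C\|u\|^2$, the bound follows. ∎

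### 3.2 The case $p=\sqrt{r-1}$

By duality [1, Lemma 2], the polytope $\mathcal D=\{y:e^\top y=1,\ H^\#y\ge0\}$ now lies in the unit ball. Every vertex $y\ne e_i$ of $\mathcal D$ has $y_i<1$, so by convexity $1-y_i\ge c\|y-e_i\|$ on $\mathcal D$. For $y\in\mathcal D$ near $e_i$, it follows that

$$\|y\|^2=1-2(1-y_i)+\|y-e_i\|^2\le1-c\|y-e_i\|.$$

Write $Q\in\mathcal R$ near $I$ as $\operatorname{diag}(\lambda)\hat Q$, with the rows of $\hat Q$ in $\mathcal D$. Then $\lambda=\hat Q^{-\top}e$ and $e^\top\lambda=r$. Hadamard's inequality and the AM–GM inequality give

$$\det(Q)^2\le1-c\|\hat Q-I\|\le1-c'\|Q-I\|.$$

Lemma 1 yields $\omega(\varepsilon)=O(\varepsilon)$. Conversely, $(1-c\varepsilon)W^\#$ is feasible for $X=X^\#$. The optimal volume thus drops by order $\varepsilon$, which forces $\omega(\varepsilon)\ge c\varepsilon$. ∎

## 4 Construction of the least robust instances

We need a polytope $\mathcal R$ on which the determinant has a strict but extremely flat maximum at $I$. Data points placed on facet $i$ of $\Delta^r$ can confine the tilt of that facet to any chosen subspace. Apart from the determinant, however, different facets are coupled only by the $r$ equations $e^\top Q=e^\top$. The following definitions isolate this structure.

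### 4.1 Row pencils and gadgets

**Definition 1.** A *row pencil* with $\ell$ rows is a linear map $x=(x_1,\dots,x_\ell)\mapsto A(x)\in\mathbb R^{\ell\times\ell}$ such that $A(x)$ has zero diagonal and its $i$th row depends only on $x_i$. Each $x_i$ ranges over a Euclidean space, possibly $\{0\}$. The *width* is the largest dimension of these spaces. Near $0$, we set $F_A(x)=\log\det(I+A(x))$.

**Definition 2.** A *gadget of order $K$* is a row pencil $A$ together with a linear map $x\mapsto\psi(x)\in\mathbb R^f$ such that:

- (G1) $F_A(x)<\|\psi(x)\|^2$ for all small $x\ne0$.
- (G2) Some polynomial curve $x(t)$ with $x(0)=0$ and $x'(0)\ne0$ satisfies $\psi(x(t))=0$ and $\det(I+A(x(t)))=1-t^K$.

The *cost* of the gadget is $\ell+f+2$.

**Lemma 4.** *If a gadget of order $K\ge4$ and cost at most $r$ exists, then $K$ has the property stated in Theorem 2.*

The proof is in Appendix B. It remains to build cheap gadgets of high order.

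### 4.2 Repeated squaring

Consider the block matrix

$$I+A_0=\begin{pmatrix}I&U&Z&0\\0&I&V&0\\Z'&0&I&V'\\U'&0&0&I\end{pmatrix}.$$

Block elimination gives $\det(I+A_0)=\det(I-GG')$, where $G=Z-UV$ and $G'=Z'-V'U'$.

We attach *labels* to some positions of $U,V,Z$, and give $U',V',Z'$ the transposed labellings. Each labelled position holds its own independent variable, and all other positions hold $0$. Thus $A_0$ is a row pencil. Let $\Lambda_0$ be the subspace on which variables with the same label are equal, so that $G'=G^\top$ on $\Lambda_0$.

We use two labellings. Both involve labels $z_1,\dots,z_J$, and $z_{J+1}$ stands for the constant $0$.

*Diagonal labelling.* The matrices are $J\times J$. Positions $U_{jj}$ and $V_{jj}$ get the label $z_j$, and $Z_{jj}$ gets $z_{j+1}$.

*Block labelling.* By Behrend's theorem [2], there is a set $S\subseteq[k]$ with no nontrivial three-term arithmetic progression and $|S|\ge ke^{-C\sqrt{\log k}}$. Let $U,V,Z$ be block diagonal, with $k$ blocks of order $3k$. Number the triples $(b,i,s)\in[k]^2\times S$ by $j=1,\dots,J$, where $J=k^2|S|$. For the $j$th triple, use the following labels in block $b$:

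$$U_{i,i+s}:z_j,\qquad V_{i+s,i+2s}:z_j,\qquad Z_{i,i+2s}:z_{j+1}.$$

Every other position in the diagonal blocks of $Z$ gets a fresh label. This pencil has $12k^2$ rows and width at most $4k$. On $\Lambda_0$ we have $(UV)_{i,i+2s}=z_j^2$, because $s'+s''=2s$ with $s',s''\in S$ forces $s'=s''=s$.

**Lemma 5.** *For either labelling, $G$ vanishes on $\Lambda_0$ only at $0$. With $\bar x$ the orthogonal projection of $x$ onto $\Lambda_0$,*

$$F_{A_0}(x)\le-\tfrac12\|G(\bar x)\|_F^2+C\operatorname{dist}(x,\Lambda_0)^2\quad\text{near }0.\tag{2}$$

*Moreover, $\Lambda_0$ contains a polynomial curve with $x(0)=0$, $x'(0)\ne0$ and $\det(I+A_0(x(t)))=1-t^{2^{J+1}}$.*

*Proof.* On $\Lambda_0$, the equation $G=0$ gives $z_{j+1}=z_j^2$ for all $j$. Since $z_{J+1}=0$, all $z_j$ vanish, and then $Z=UV=0$.

Let $\eta=\|x-\bar x\|$ and $\bar G=G(\bar x)$. Then $G=\bar G+O(\eta)$ and $G'=\bar G^\top+O(\eta)$. Substituting into $F_{A_0}=-\operatorname{tr}(GG')+O(\|GG'\|^2)$ gives (2).

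For the curve, put $z_j=t^{2^{j-1}}$ and give each fresh label the value of the corresponding entry of $UV$. The only nonzero entry of $G$ is then $-t^{2^J}$. ∎

Taking for $\psi$ a large multiple of the projection onto $\Lambda_0^\perp$ gives a gadget. The diagonal labelling has $4J$ rows, $6J-2$ variables and $\dim\Lambda_0=J$. It yields **a gadget of order $2^{J+1}$ and cost $9J$**.

For the block labelling, this choice of $\psi$ has order $k^3$ components. We now reduce the cost to $O(k^2\log k)$.

### 4.3 Enforcing many equations with few linear forms

The saving comes from the identity

$$-\sum_{u\ne v}\rho_u\rho_v=\sum_u\rho_u^2-\Big(\sum_u\rho_u\Big)^2.\tag{3}$$

If the $\rho_u$ belong to different rows, the left side can be produced by a determinant. A single linear form then controls all the squares $\rho_u^2$. Each pair of rows is available only once, so we let the index sets be the lines of a finite plane over $\mathbb F_P$. About $P^2$ rows and $P^2$ linear forms then control about $P^3$ quantities.

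Call a subspace of the variables of a row pencil *local* if the rows can be partitioned into groups of at most four, so that the subspace is defined by linear equations that each involve a single group.

**Lemma 6.** *Let $A$ be a row pencil with $\ell$ rows and width at most $k$, let $\Lambda$ be local, and let $M>0$. There are new variables $\xi$, a row pencil $A'(x,\xi)$, a linear map $\psi(x,\xi)$ and a subspace $\Lambda'$ such that:*

1. *$A'$ has at most $17\ell$ rows and width at most $4k$, each $x_i$ is still the variable of one row, and $\psi$ has $O(\ell+k^2)$ components.*
2. *The map $(x,\xi)\mapsto x$ is a bijection from $\Lambda'$ to $\Lambda$. On $\Lambda'$, we have $\psi=0$ and $\det(I+A')=\det(I+A)$.*
3. *Near $0$,*
$$F_{A'}(x,\xi)\le F_A(x)+\|\psi(x,\xi)\|^2-M\operatorname{dist}((x,\xi),\Lambda')^2.$$

*The variables $\xi$, their assignment to rows, and $\Lambda'$ depend neither on $M$ nor on the entries of $A$.*

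The subspace $\Lambda_0$ need not be local, but a switching network reduces it to two local subspaces.

**Lemma 7.** *Let $A_0$ be a labelled pencil as in Section 4.2, with $\ell$ rows and width at most $k$. By adding zero rows and columns, with new variables assigned to the new rows, one obtains a pencil with $O(\ell\log\ell)$ rows and width at most $k$ that has two local subspaces $\Lambda_1,\Lambda_2$ whose intersection projects bijectively onto $\Lambda_0$.*

Both lemmas are proved in Appendix C.

### 4.4 Proof of Theorem 2

Apply Lemma 7 to the block labelling, and then Lemma 6 with $\Lambda_1$. The equations of $\Lambda_2$ still define a local subspace of the resulting pencil, so we apply Lemma 6 again with the same $M$. Concatenating the two linear maps, we obtain a pencil $A$ and a map $\psi$ in variables $\zeta$, of cost $O(k^2\log k)$, such that

$$F_A(\zeta)\le F_{A_0}(x)+\|\psi(\zeta)\|^2-M\chi(\zeta)\quad\text{near }0.$$

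Here $x$ denotes the original variables, and $\chi$ is the sum of the two squared distances.

The quadratic form $\chi$ does not depend on $M$, and its kernel projects bijectively onto $\Lambda_0$. Hence $\operatorname{dist}(x,\Lambda_0)^2\le C\chi(\zeta)$. For large $M$, (2) gives

$$F_A(\zeta)-\|\psi(\zeta)\|^2\le-\tfrac12\|G(\bar x)\|_F^2-\chi(\zeta).$$

By Lemma 5, the right side vanishes only at $\zeta=0$, which proves (G1). Lifting the curve of Lemma 5 linearly to $\ker\chi$ proves (G2), with order $2^{J+1}$.

For large $r$, choose $k=\lfloor c\sqrt{r/\log r}\rfloor$ with $c$ a small absolute constant. The cost is at most $r$, and

$$J=k^2|S|\ge r^{3/2}e^{-O(\sqrt{\log r})}.$$

Apply Lemma 4 to this gadget or to the diagonal one with $J=\lfloor r/9\rfloor$, whichever has the larger order. For bounded $r$, the diagonal gadget suffices once $C_0$ is large. ∎

### 4.5 Comparison with earlier work

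Effective Łojasiewicz inequalities [7, 9], applied directly to the $r^2$ entries of $Q$, give the exponent $\exp(-O(r^2\log r))$. Repeated squaring is the standard source of small exponents [9, Example 1], and encoding arithmetic in determinants goes back to Valiant [14]. In our setting, these two ideas alone give the diagonal gadget, with exponent $\exp(-\Theta(r))$. Lemmas 3 and 6 are the main tools for closing the gap. The use of progression-free sets to isolate independent products is borrowed from fast matrix multiplication [4].

We place data around facet centroids because of Klee's theorem [8] that a minimal enclosing simplex touches the enclosed body at these points. Zhou and Suri [15] studied the degrees of freedom of such contacts in dimension three, which is the closest precedent for Lemma 3 that we know.

Universality theorems for exact NMF and nested polytopes [5, 13] also encode polynomial equations, but in feasibility problems with no volume objective. The lower bounds for simplex estimation in [10, 12] concern the sample size under uniform sampling, rather than the noise sensitivity of a fixed data set.

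## 5 Conclusion

Identifiability alone always makes min-vol NMF Hölder stable. However, no exponent independent of the rank survives beyond $p=\sqrt{r-1}$, even for nearly separable data. The range of $p$ in [1] can therefore be extended only to its endpoint, after which the worst-case exponent is $\exp(-r^{3/2+o(1)})$.

**Further research.** Our results concern the limit $\varepsilon\to0$ at a fixed ground truth. We have not estimated the constants, so the tightness of the powers of $r$ in [1] is not addressed here. Our two bounds on $\log(1/\alpha)$ differ by a factor $e^{O(\sqrt{\log r})}$, mostly due to Behrend's construction. It would also be interesting to find the smallest rank at which the rate $\sqrt\varepsilon$ fails.

## Appendix A. Proofs of the preliminary results

### A.1 Proof of Lemma 1

Let $(W,H)$ be feasible with $\operatorname{vol}(W)\le\operatorname{vol}(W^\#)$. The ground truth is such a pair. Fix $V$ with $(H^\#)^\top V=I$, and put $R=H^\top V$. Then $R$ is bounded, and $e^\top R=e^\top V=e^\top(H^\#)^\top V=e^\top$.

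From $WH^\top=X^\#+O(\varepsilon)$ we get $WR=W^\#+O(\varepsilon)$. Hence $\det(R)^2\operatorname{vol}(W)=\operatorname{vol}(W^\#)+O(\varepsilon)$, and so $|\det R|\ge1-C\varepsilon$. It follows that $R^{-1}$ is bounded and $W=W^\#R^{-1}+O(\varepsilon)$. In particular, $W$ and its pseudoinverse are bounded, and an optimum exists by compactness.

Since $W(R(H^\#)^\top-H^\top)=O(\varepsilon)$, all entries of $R(H^\#)^\top$ are at least $-\gamma\varepsilon$ for a constant $\gamma$. Take $Q=(R+\gamma\varepsilon ee^\top)/(1+r\gamma\varepsilon)$. ∎

### A.2 Proof of Lemma 2

We may assume $\theta$ is small. Each column $s$ has $\|s\|\le1$, so Hadamard's inequality gives $\|s\|\ge1-\theta$. Then $\|s\|_\infty\ge\|s\|^2\ge1-2\theta$. Thus $S$ is within $O(\theta)$ of a matrix whose columns are among the $e_i$. That matrix is nonsingular for small $\theta$, so it is a permutation matrix. ∎

## Appendix B. Proof of Lemma 4

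### B.1 The matrix $H^\#$

Pad $\psi$ with zero components so that $r=\ell+f+2$. Write $\psi(x)=\sum_i\psi_i(x_i)$, and let $\Psi(x)$ have rows $\psi_i(x_i)^\top$. For $y\in\mathbb R^\ell$, define

$$D(x,y)=\begin{pmatrix}A(x)&2\Psi(x)&0&*\\0&0&0&0\\y^\top&0&0&*\\0&0&0&0\end{pmatrix},$$

with block sizes $\ell,f,1,1$ and the starred entries chosen so that $De=0$. Then

$$\det(I+D)=\det(I+A(x)),\qquad D^\top e=\big(A(x)^\top e+y,\ 2\psi(x),\ 0,\ *\big).$$

The rows of $D$ vary independently. Row $i$ ranges over a subspace $L_i$ of $\mathcal Z_i=\{v:v_i=0,\ e^\top v=0\}$.

Let $b_i=(e-e_i)/(r-1)$. The rows of $H^\#$ are the following points, each repeated $r^2$ times:

- The *contact points* of facet $i$, for $i\in[r]$. These are $b_i$ and $b_i\pm v/r$, where $v$ runs over an orthonormal basis of $\mathcal Z_i\cap L_i^\perp$.
- The *inner points*. These are the columns of $S_\beta=(1-\beta)I+\beta ee^\top/r$, for a small $\beta\in(0,\delta)$.

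The only zeros of $H^\#$ are the $i$th entries of the contact points of facet $i$. The hull of the inner points contains $\Delta_\delta$ in its relative interior.

### B.2 Identifiability

For small $D=D(x,y)$, set $\lambda=(I+D)^{-\top}e$ and $Q(D)=\operatorname{diag}(\lambda)(I+D)$. Then $e^\top Q(D)=e^\top$, and $De=0$ gives $e^\top\lambda=r$. Also $\lambda-e=-(I+D)^{-\top}D^\top e$. Expanding the logarithm to second order gives $\sum_i\log\lambda_i\le-\frac14\|D^\top e\|^2$. By (G1),

$$\log\det Q(D)\le F_A(x)-\|\psi(x)\|^2-\tfrac14\|A(x)^\top e+y\|^2<0\tag{4}$$

for all small $(x,y)\ne0$. In particular, the linear map $(x,y)\mapsto D$ is injective.

Now let $Q\in\mathcal R$ be near $I$. Let $q_i$ be its $i$th row with the diagonal entry replaced by $0$. The contact points give

$$\sigma_i:=q_i^\top b_i\ge0,\qquad|q_i^\top v|\le r\sigma_i$$

for each basis vector $v$ of $\mathcal Z_i\cap L_i^\perp$. Obtain $Q_0$ from $Q$ by projecting each $q_i$ orthogonally onto $L_i$ and choosing the diagonal so that $e^\top Q_0=e^\top$. With $\sigma=\sum_i\sigma_i$,

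$$\|Q-Q_0\|\le C\sigma,\qquad\operatorname{tr}(Q-Q_0)=-(r-1)\sigma.$$

The gradient of $\log\det$ is close to $I$ between $Q_0$ and $Q$, so $\log\det Q\le\log\det Q_0-\sigma$. Dividing the rows of $Q_0$ by their diagonal entries shows that $Q_0=Q(D(x,y))$ for some small $(x,y)$. By (4), $\det Q<1$ unless $Q=I$.

This argument used only the contact points, so it holds in a neighbourhood of $I$ independent of $\beta$. If $Q\in\mathcal R$ and $|\det Q|\ge1$, then $QS_\beta$ is column stochastic with $|\det(QS_\beta)|\ge(1-\beta)^{r-1}$. By Lemma 2, $Q$ is within $O(\beta)$ of a permutation matrix. For small $\beta$, it therefore equals that matrix, and Assumption 1 holds.

### B.3 A curve of nearly optimal simplices

Let $D_t=D(x(t),-A(x(t))^\top e)$ and $Q_t=I+D_t$. By (G2) and $D_te=0$, we have $D_t^\top e=0$ and $\det Q_t=1-t^K$. For a contact point $h$ of facet $i$, we have $(Q_th)_i=0$. Hence $Q_t\in\mathcal R$ for small $t$.

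Let $\mathcal F$ be the affine hull of the columns of $W^\#$, and let $T_t=\operatorname{conv}(W^\#Q_t^{-1})$. For a full-dimensional simplex $T\subset\mathcal F$, define its relative volume radius

$$\operatorname{rad}(T)=\left(\frac{\text{volume of }T}{\text{volume of }T_0}\right)^{1/(r-1)}.$$

On such simplices, the objective of (1) is an increasing function of $\operatorname{rad}$.

Let $\nu_i(T)$ be the outer unit normals within $\mathcal F$, and put $\nu_i=\nu_i(T_0)$. Near $T_0$, the vertices and the pairs (normal, offset) are smooth functions of each other, and $\operatorname{rad}$ has a positive derivative in each offset.

In barycentric coordinates, facet $i$ of $T_t$ is the zero set of row $i$ of $Q_t$. By injectivity of $D$, some row has a nonzero derivative at $t=0$. This derivative is orthogonal to $e_i$ and $e$, so that facet turns to first order. For small $t>0$, we conclude that

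$$1\le\operatorname{rad}(T_t)\le1+Ct^K,\qquad\max_i\|\nu_i(T_t)-\nu_i\|\ge ct.\tag{5}$$

From now on, we identify contact and inner points with their images under $W^\#$.

### B.4 Proof of (a)

Add the noise $\varepsilon\nu_i$ to each contact point of facet $i$. Let $u$ be a unit vector orthogonal to the direction space of $\mathcal F$, which exists since $m\ge r$. Add $\pm\varepsilon u$ to the copies of each inner point, using both signs. Let $W^*$ be optimal, $T^*=\operatorname{conv}(W^*)$ and $\rho=d(W^*,W^\#)$. By Theorem 1, $\rho\to0$ as $\varepsilon\to0$.

*The solution lies in $\mathcal F$.* Let $\mathcal F^*$ be the affine hull of $T^*$, and let $P_*$ be the orthogonal projector onto its direction space. Let $a$ be the largest distance from a noiseless inner point to $\mathcal F^*$. Averaging the squared distances of two opposite copies gives

$$a^2+\varepsilon^2(1-\|P_*u\|^2)\le\varepsilon^2,\qquad\text{so}\qquad a\le\varepsilon\|P_*u\|.$$

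The projections of the inner points onto $\mathcal F^*$ form an affine basis within $a\le\varepsilon$ of a fixed one. Every unit direction of $\mathcal F^*$ is therefore a bounded combination of their differences. Each difference has inner product at most $2a$ in absolute value with $u$, so $\|P_*u\|\le Ca$. For small $\varepsilon$, this forces $a=0$, that is, $\mathcal F^*=\mathcal F$.

*A lower bound on its volume.* By feasibility, a noiseless contact point of facet $i$ violates the $i$th inequality of $T^*$ by at most

$$\varepsilon\big(1-\nu_i^\top\nu_i(T^*)\big)=\tfrac\varepsilon2\|\nu_i-\nu_i(T^*)\|^2\le C\varepsilon\rho^2.$$

All other inequalities between noiseless points and facets are strict for $T_0$, and hence hold for $T^*$. Moving the facets of $T^*$ outward by $C\varepsilon\rho^2$ thus gives a simplex containing all columns of $X^\#$. By identifiability,

$$\operatorname{rad}(T^*)\ge1-C\varepsilon\rho^2.\tag{6}$$

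*An upper bound on its volume.* Move facet $i$ of $T_t$ inward by $\varepsilon(1-\nu_i^\top\nu_i(T_t))$, for every $i$. If $h$ is a noiseless contact point of facet $i$, then $h+\varepsilon\nu_i-\varepsilon\nu_i(T_t)$ lies on the moved hyperplane, at distance $\varepsilon$ from the noisy point. For small $t$ and $\varepsilon$, it satisfies the other inequalities, and the noiseless inner points remain inside. The new simplex is therefore feasible, and (5) gives

$$\operatorname{rad}(T^*)\le1+C_1t^K-c_1\varepsilon t^2.$$

Choose $t^{K-2}=c_1\varepsilon/(2C_1)$. Comparison with (6) gives $\rho\ge ct$, which proves (a).

### B.5 Proof of (b)

For a simplex $T$ and a convex body $\mathcal K$ in $\mathcal F$, let $T[\mathcal K]$ be the smallest simplex containing $\mathcal K$ with the outer normals of $T$. If $\theta_i$ are the barycentric coordinate functions of $T$, then $\operatorname{rad}(T[\mathcal K])=\operatorname{rad}(T)(1-\sum_i\min_{\mathcal K}\theta_i)$. Consequently,

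$$T\supseteq(1-\varepsilon)\mathcal K_1+\varepsilon\mathcal K_2\ \Longrightarrow\ \operatorname{rad}(T)\ge(1-\varepsilon)\operatorname{rad}(T[\mathcal K_1])+\varepsilon\operatorname{rad}(T[\mathcal K_2]).\tag{7}$$

Let $\mathcal K=\operatorname{conv}(X^\#)$ and $\mathcal K'=(1-\varepsilon)\mathcal K+\varepsilon T_t$, so that $\mathcal K\subseteq\mathcal K'\subseteq T_t$. Let $T'=\operatorname{conv}(W')$ be a minimum-volume simplex containing $\mathcal K'$. Then $\operatorname{rad}(T')\le1+Ct^K$, so $T'\to T_0$ as $t\to0$ by identifiability and compactness of $\mathcal R$.

Since $\operatorname{rad}(T'[\mathcal K])\ge1$, (7) gives $\operatorname{rad}(T'[T_t])\le1+Ct^K/\varepsilon$. Take $t^{K-1}=c_2\varepsilon$ with $c_2$ small. Apply Lemma 2 to the barycentric coordinates of the vertices of $T_t$ in $T'[T_t]$. It shows that the normals of $T'$ are within $Cc_2t$ of those of $T_t$. By (5),

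$$d(W',W^\#)\ge ct=c'\varepsilon^{1/(K-1)}.$$

To make $T'$ the unique optimum, let $\mathcal K''=(1-\varepsilon)\mathcal K'+\varepsilon T'$, so that $\mathcal K'\subseteq\mathcal K''\subseteq T'$. By (7), every $T\supseteq\mathcal K''$ has $\operatorname{rad}(T)\ge\operatorname{rad}(T')$. Equality forces $T[T']=T'$, so $T$ has the normals of $T'$. Then $T\supseteq T'[\mathcal K']=T'$, and hence $T=T'$.

Finally, $\mathcal K''$ is the convex hull of the points

$$(1-\varepsilon)^2h+\varepsilon(1-\varepsilon)w+\varepsilon w',$$

where $h$ is a column of $X^\#$, and $w,w'$ are vertices of $T_t,T'$. Assign these $r^2$ points to the $r^2$ copies of $h$. This gives an identifiable factorization $W'H'^\top$ within $C\varepsilon$ of $X^\#$. Since $\mathcal K''\supseteq\mathcal K$, $T'\to T_0$ and $\beta<\delta$, we have $\Delta_\delta\subseteq\operatorname{conv}(H'^\top)$ for small $\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/C$ proves (b). ∎

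## Appendix C. Proofs of Lemmas 6 and 7

### C.1 Proof of Lemma 6

Add zero rows and columns, without variables, so that each of the $g\le\ell$ groups has exactly four rows. Index rows and columns by $(j,u)\in[4]\times[g]$, and let $A_j(x)$ be the $g\times4g$ matrix formed by the rows $(j,\cdot)$.

View $x$ as a $g\times4k$ array, padded with zeros, whose row $u$ lists the variables of group $u$. Let $x^j$ be the array in which only the variables of the rows $(j,\cdot)$ are kept. The new variables are three arrays $\hat x,y,\hat y$ in the same space as $x$, and an array $w\in\Lambda$. Since $\Lambda$ is local, the rows of $w$ vary independently. Set

$$\Lambda'=\{x=\hat x=y=\hat y=w\}.$$

*Encoding by lines.* Choose a prime $P\ge\max\{40k,\sqrt g\}$ with $P=O(k+\sqrt\ell)$. Identify $[g]$ with a subset of $\mathbb F_P^2$. Fix disjoint sets of slopes $\Sigma_0,\dots,\Sigma_4\subset\mathbb F_P$, each of size $8k$.

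Let $\rho$ be a $g\times8k$ array, with its columns indexed by $\Sigma_h$. Define the $g\times g$ matrix $\Gamma_h(\rho)$ by

$$\Gamma_h(\rho)_{uv}=\begin{cases}\rho_{u\sigma}&\text{if }u<v\text{ and the line }uv\text{ has slope }\sigma\in\Sigma_h,\\-\rho_{u\sigma}&\text{if }u>v\text{ and the line }uv\text{ has slope }\sigma\in\Sigma_h,\\0&\text{otherwise.}\end{cases}$$

Its diagonal is zero, and its row $u$ depends only on row $u$ of $\rho$. Let $\phi_h(\rho)$ list the sums $\sum_{u\in L}\rho_{u\sigma}$ over all lines $L$ with slope $\sigma\in\Sigma_h$. Applying (3) on each line, and using that the slope sets are disjoint, we get

$$\operatorname{tr}\big(\Gamma_h(\rho)^2\big)=\|\rho\|_F^2-\|\phi_h(\rho)\|^2,\qquad\operatorname{tr}\big(\Gamma_h(\rho)\Gamma_{h'}(\rho')\big)=0\quad(h\ne h').\tag{8}$$

For two $g\times4k$ arrays $a,b$, write $\Gamma(a,b)=[\Gamma_0([a,b]),\dots,\Gamma_4([a,b])]$.

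*The pencil.* Let $Y$ be the $17g\times9g$ matrix with the following block rows, where $j\in[4]$:

$$Y_{x,j}=[\Gamma(x^j,0),\ A_j(x)],\qquad Y_{\hat x,j}=[\Gamma(0,\hat x^j),\ -A_j(\hat x)],$$

$$Y_{y,j}=[\Gamma(y^j,0),\ 0],\qquad Y_{\hat y,j}=[\Gamma(0,\hat y^j),\ 0],\qquad Y_w=[\Gamma(w,w),\ 0].$$

Different rows of $Y$ use disjoint sets of at most $4k$ variables. For a parameter $\mu>0$, let $B=B_0\otimes I_g$ be the constant $9g\times17g$ matrix that forms the following combinations, in this order:

$$\mu\Big(\sum_j(Y_{y,j}+Y_{\hat y,j})-Y_w\Big),\qquad\mu(Y_{x,j}+Y_{\hat x,j}-Y_{y,j}-Y_{\hat y,j})\ \ (j\in[4]),\qquad Y_{x,j}-Y_{y,j}\ \ (j\in[4]).$$

Set $A'=YB$. Each row of $A'$ depends only on the variables of the same row of $Y$.

A diagonal entry of $A'$ is a combination of diagonal entries of the $g\times g$ blocks of $Y$. The first five block columns contribute zero, since each $\Gamma_h$ has zero diagonal. Block column $5+j$ contributes only for $Y_{x,j}$ and $Y_{y,j}$, where the relevant entry is a diagonal entry of $A$ or is $0$. Thus $A'$ is a row pencil.

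*Its determinant.* Define the residuals

$$\rho_0=[y-w,\ \hat y-w],\qquad\rho_j=[x^j-y^j,\ \hat x^j-\hat y^j]\quad(j\in[4]).$$

The quadratic form $\eta^2=\sum_h\|\rho_h\|_F^2$ has kernel $\Lambda'$, so $\eta\ge c\operatorname{dist}(\cdot,\Lambda')$. By construction,

$$BY=\begin{pmatrix}\mu N&\mu E_1\\E_2&A(x)\end{pmatrix}.$$

Here $N$ has blocks $N_{hh'}=\Gamma_{h'}(\rho_h)$. The block rows of $E_1$ are $0$ and $A_j(x-\hat x)$, and those of $E_2$ are $\Gamma(x^j-y^j,0)$. Hence $E_1,E_2=O(\eta)$. With $\phi=(\phi_h(\rho_h))_h$, (8) gives

$$\operatorname{tr}N=0,\qquad\operatorname{tr}(N^2)=\eta^2-\|\phi\|^2.$$

Use $\det(I+YB)=\det(I+BY)$, take a Schur complement, and expand the logarithm. Near $0$,

$$\begin{aligned}F_{A'}&=F_A(x)+\log\det\big(I+\mu N-\mu E_1(I+A(x))^{-1}E_2\big)\\&\le F_A(x)-\tfrac{\mu^2}2\big(\eta^2-\|\phi\|^2\big)+C\mu\eta^2+C_\mu\eta^3,\end{aligned}$$

where $C$ does not depend on $\mu$.

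Set $\psi=\mu\phi/\sqrt2$. It has $40kP\le P^2$ components, which completes item 1. Choosing $\mu$ large and then the neighbourhood small gives item 3. On $\Lambda'$, the quantities $N,E_1,E_2,\phi$ all vanish, which gives item 2. ∎

### C.2 Proof of Lemma 7

Pad the pencil so that $\ell=2^b$. We use Beneš's theorem [3]: *there are perfect matchings $M_1,\dots,M_{2b-1}$ of $[\ell]$ such that every permutation of $[\ell]$ factors as $\tau_{2b-1}\circ\dots\circ\tau_1$, where $\tau_a$ exchanges some of the pairs of $M_a$.* Append any perfect matching $M_{2b}$, with $\tau_{2b}$ the identity.

Let $\pi$ be a permutation of the scalar variables whose cycles are the sets of variables sharing a label. Form a bipartite multigraph with one edge from the row of $v$ to the row of $\pi(v)$, for each variable $v$. Its degrees are at most $k$, so it is a union of $k$ matchings by König's edge-colouring theorem. Extend each matching to a permutation of $[\ell]$, and factor it as above.

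Each variable $v$ thereby receives a route $i_0(v),\dots,i_{2b}(v)$ from its own row to the row of $\pi(v)$. The indices $i_{a-1}(v)$ and $i_a(v)$ lie in the same pair of $M_a$. For each $(a,i)$, at most $k$ variables have $i_a(v)=i$.

Add zero rows and columns indexed by $(a,i)$, for $0<a<2b$ and $i\in[\ell]$. Give row $(a,i)$ a new variable $v_a$ for each $v$ with $i_a(v)=i$. Identify both $(0,i)$ and $(2b,i)$ with the original row $i$, and put $v_0=v$ and $v_{2b}=\pi(v)$.

The equation $v_{a-1}=v_a$ involves only rows in a quadruple $\{a-1,a\}\times\{i,i'\}$ with $\{i,i'\}\in M_a$. The quadruples with $a$ odd partition the $2b\ell$ rows, and so do those with $a$ even. The odd equations and the even equations therefore define local subspaces $\Lambda_1$ and $\Lambda_2$. Together they say exactly that $v=\pi(v)$ for all $v$ and that every new variable $v_a$ equals $v$. ∎
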